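\documentclass[12pt]{article}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Oracle Complexity of Convex Optimization with
Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many function and gradient evaluations are
needed to minimize a non-separable convex function under linear ascending
constraints. The objective is either $G$-Lipschitz or $L$-smooth in the
Euclidean norm, and only oracle calls are counted. Let $w_m$ be the side of the
largest axis-parallel cube in a projection of the feasible set onto $m$
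coordinates, and let $H(\sigma)=\sum_m\ln(1+w_m^2/\sigma^2)$. We prove that the
number of calls needed for accuracy $\epsilon$ is $H(\epsilon/G)$ in the
Lipschitz case and $\inf_\sigma\{H(\sigma)+L\sigma^2/\epsilon\}$ in the smooth
case, up to absolute multiplicative and additive constants. This holds for all
constraint data, dimensions and accuracies, and more generally for every bounded
generalized polymatroid. The upper bounds are attained by deterministic methods,
and the lower bounds hold for randomized methods.
\end{abstract}

\section{Introduction}
\label{section:introduction}

We study the problem
\begin{eqnarray*}
\mbox{\bf (P1)}\quad\quad \mbox{minimize}_{y} & F(y_1,\ldots,y_n) & \\
\mbox{subject to} & \sum_{i=1}^k y_i\le \sum_{i=1}^k\alpha_i, & k=1,\ldots,n-1,\\
& \sum_{i=1}^n y_i = (\le) \sum_{i=1}^n\alpha_i, & \\
& 0\le y_i\le\beta_i, & i=1,\ldots,n,
\end{eqnarray*}
where $F$ is convex, $0\le\alpha_i<\infty$ and $0\le\beta_i\le\infty$. The
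feasible set is denoted by $K$ and is assumed to be nonempty. For non-separable
$F$, Wang \cite{wang} proposed a gradient projection method and showed how to
compute its projections exactly. A projection now costs only $O(n\log n)$
operations \cite{vgj,shg}. The other part of the cost is the number of times $F$
and its gradient have to be evaluated. The standard bounds on this number see
the constraints only through the diameter or the dimension of $K$, and they can
be far from the truth. Our contributions are as follows.
\begin{enumerate}
\item We give an explicit formula for the optimal number of evaluations, for
objectives that are Lipschitz or smooth in the Euclidean norm. It is accurate up
to absolute constants for every $n$, $\alpha$, $\beta$ and every accuracy
(Theorem \ref{theorem:main}).
\item We attain this number with two deterministic methods. The first is a
center of gravity method with soft cuts. The second is a gradient projection
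method that calls the first as a subroutine. We do not bound their arithmetic
cost.
\item We prove that no method does better by more than a constant factor, even
if it is randomized and may evaluate $F$ outside $K$.
\end{enumerate}

\subsection{A More General Form and the Main Result}
\label{subsec:general}

Write $y(A)=\sum_{i\in A}y_i$. A bounded \emph{generalized polymatroid} is a set
\[
K=\{y\in\R^n:\ \lambda(A)\le y(A)\le\mu(A)\mbox{ for all }A\subseteq\{1,\ldots,n\}\},
\]
where $\mu$ and $-\lambda$ are finite submodular functions that vanish on the
empty set and satisfy $\mu(A)-\lambda(B)\ge\mu(A\setminus B)-\lambda(B\setminus
A)$ for all $A,B$. We use three standard facts \cite{franktardos,fujishige}.
\begin{itemize}
\item[(G1)] For every chain of sets, some $y\in K$ has $y(A)=\mu(A)$ for all $A$
in the chain. The same is true for $\lambda$.
\item[(G2)] The projection $K_S$ of $K$ onto the coordinates in $S$ is defined
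by the inequalities with $A\subseteq S$.
\item[(G3)] A nonempty bounded set defined by lower and upper bounds on $y(A)$,
for $A$ in a laminar family, is a generalized polymatroid.
\end{itemize}
By (G3), this class contains both versions of ({\bf P1}), as well as the problem
with lower and upper bounds on the partial sums studied in \cite{vgj,shg}.

For $m=1,\ldots,n$, let $w_m$ be the largest $r\ge0$ such that some $K_S$ with
$|S|=m$ contains a translate of $[0,r]^S$. Then $w_1\ge\cdots\ge w_n$. For
$\sigma>0$, define
\begin{equation}\label{defH}
H(\sigma)=\sum_{m=1}^n\ln\left(1+\frac{w_m^2}{\sigma^2}\right).
\end{equation}

An oracle call at $x$ returns $F(x)$ and a subgradient of $F$ at $x$. A method
knows $K$, the accuracy $\epsilon$ and the class to which $F$ belongs. It may be
randomized, and it must output a point $y\in K$. Its error is $F(y)-\min_KF$.
Let $N_G(\epsilon)$ be the least $T$ for which some method with at most $T$
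calls has expected error at most $\epsilon$ for every convex $G$-Lipschitz
function on $\R^n$. Define $N_L(\epsilon)$ in the same way for convex functions
that are $L$-smooth, that is, have an $L$-Lipschitz gradient. All norms are
Euclidean. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and
$X\asymp Y$ if $X\lesssim Y\lesssim X$.

\begin{theorem}\label{theorem:main}
Let $K$ be the feasible set of ({\bf P1}) or any other bounded generalized
polymatroid. For all $G,L,\epsilon>0$,
\begin{eqnarray}
1+N_G(\epsilon)&\asymp&1+H(\epsilon/G),\label{mainG}\\
1+N_L(\epsilon)&\asymp&1+\inf_{\sigma>0}\left\{H(\sigma)+
\frac{L\sigma^2}{\epsilon}\right\}.\label{mainL}
\end{eqnarray}
The upper bounds are attained by deterministic methods that call the oracle only
at points of $K$.
\end{theorem}

A box with sides $w_1,\ldots,w_n$ has the same function $H$. The theorem
therefore says that $K$ is as hard as this one box, at all accuracies and for
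both classes. Note also that $H(\sigma)\le H(\sigma/C)\le C^2H(\sigma)$ for
$C\ge1$, so constant factors in the argument of $H$ do not matter.

\subsection{Examples}
\label{subsec:examples}

Consider the inequality version of ({\bf P1}) and put
$\bar\alpha_k=\sum_{i\le k}\alpha_i$. Here $K_S$ contains a cube of side $r$ if
and only if $K$ contains the vector that equals $r$ on $S$ and $0$ elsewhere.
Hence $w_m\ge r$ if and only if there are at least $m$ indices with $\beta_i\ge
r$, and the last $m$ of them, $i_1<\cdots<i_m$, satisfy $jr\le\bar\alpha_{i_j}$
for all $j$. In the inventory problem with downward substitution of \cite{wang},
all $\beta_i$ are infinite, and we get
\[
w_m=\min_{1\le j\le m}\frac{\bar\alpha_{n-m+j}}{j}.
\]
We give two instances of this case.

{\bf Equal supplies.} If all $\alpha_i=1$, then $w_m=n/m$ and $H(\sigma)\asymp
n\ln(1+1/\sigma)$ for $\sigma\le n$. Thus
\[
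1+N_G(\epsilon)\asymp n\ln\left(1+\frac G\epsilon\right)\quad(\epsilon\le nG),
\qquad
1+N_L(\epsilon)\asymp\left(\frac{Ln^2}{\epsilon}\right)^{1/3}\quad
\left(\frac Ln\le\epsilon\le Ln^2\right).
\]
For $L=\epsilon=1$, the right number of gradients is of order $n^{2/3}$. The
standard guarantee for accelerated gradient projection is of order $n$.

{\bf Supplies concentrated in the last grades.} Let
$\bar\alpha_k=(n+1-k)^{-q}$ with $q\ge0$. With constants that depend on $q$,
$w_m$ is of order $m^{-1-q}$, and the two complexities are of order
\[
(G/\epsilon)^{1/(1+q)}\qquad\mbox{and}\qquad(L/\epsilon)^{1/(3+2q)},
\]
as long as these numbers lie between $1$ and $n$. The case $q=0$ is the simplex.
All these sets have diameter between $1$ and $\sqrt2$, so a bound in terms of
the diameter cannot distinguish them.

\subsection{Literature Review}

Work on ascending constraints has concentrated on separable objectives. Dual
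methods were given by Padakandla and Sundaresan \cite{padakandla} and by Wang
\cite{wang}, and faster algorithms appear in \cite{vjm,vgj,shg}. See
\cite{akhil} for a survey. Non-separable objectives are treated in
\cite{wang,vgj} by using such an algorithm as the projection step of a gradient
method. We are not aware of an earlier determination of the oracle complexity of
({\bf P1}) in terms of $\alpha$ and $\beta$.

On a convex set of diameter $D$, the classical upper bounds are
$O(G^2D^2/\epsilon^2)$ for the subgradient method, $O(n\ln(2+GD/\epsilon))$ for
the center of gravity method, and $O(\sqrt{LD^2/\epsilon})$ for the accelerated
gradient method \cite{ny,nesterov}. Lower bounds for balls and cubes are proved
in \cite{ny,gn}, and for randomized methods in \cite{ny,bgp,dg}. Guzm\'an
\cite{guzman} asked whether the classical rates can be improved when the
feasible set is much smaller than the ball of the norm that measures regularity.
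The $\ell_1$ ball with Euclidean regularity is the main example. To our
knowledge, upper bounds for $\ell_p$ balls that match the lower bounds up to
logarithmic factors were announced in 2026 by Mart\'inez-Rubio, Guzm\'an and
their coauthors, together with bounds in terms of the sequential fat-shattering
dimension \cite{mbgm}.\footnote{We cite this line of work from memory. None of
our proofs depends on it.} We therefore do not claim the exponents for the
simplex as new. What Theorem \ref{theorem:main} adds is an explicit formula for
every generalized polymatroid, with no logarithmic gap, over the whole range of
dimensions and accuracies.

Several of our tools come from elsewhere. The numbers $w_m$ encode the
combinatorial dimension of $K$ \cite{rv}. Comparing a convex set with its
hardest box is a familiar idea in statistical estimation \cite{dlm} and
stochastic optimization \cite{ld}. Algorithm 1 combines the center of gravity
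method with the change of measure used in the analysis of Bayesian online
algorithms \cite{kn}. For the mean of a log-concave posterior as a classifier,
see \cite{gnt}. The way we keep the iterates feasible follows \cite{co,cutkosky}.
Algorithm 2 couples two sequences as accelerated methods do \cite{nesterov,ao}.
Our lower bound uses nested hard functions as in \cite{ny,bgp}, local smoothing
as in \cite{gn}, and an isolation argument in the spirit of \cite{mvv}.

\subsection{Structure of the paper}

Section \ref{section:center} presents the center of gravity method and proves
the upper bound in (\ref{mainG}). Section \ref{section:gradient} presents the
gradient projection method and proves the upper bound in (\ref{mainL}). Both
lower bounds are proved in Section \ref{section:lower}. We conclude in Section
\ref{section:conclusion}.

\section{A Center of Gravity Method}
\label{section:center}

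The classical center of gravity method starts from the uniform distribution on
$K$ and discards a halfspace in each iteration. We start instead from a product
of Laplace distributions, and we only reduce the weight of the halfspace. The
algorithm is defined for any nonempty compact convex set $K$. We write $\Pi$ for
the Euclidean projection onto $K$, and $t^+=\max\{t,0\}$.

\noindent\hrulefill\\
{\noindent\bf Algorithm 1}\\

{\noindent\bf Step 0: Initialization.} Given $a\in K$, $\sigma>0$ and
$b_1,\ldots,b_n\ge\sigma$, let $R=6\sigma$ and
\[
\pi_1(\xi)=\prod_{i=1}^n\frac1{2b_i}e^{-|\xi_i-a_i|/b_i},\qquad\xi\in\R^n.
\]

{\noindent\bf Step 1: Main Loop.} For $t=1,2,\ldots$:
\begin{itemize}
\item Let $\bar z_t$ be the mean of the probability density proportional to
$\pi_t$. Output the \emph{center} $z_t=\Pi(\bar z_t)$.
\item Receive a vector $g_t$ with $\|g_t\|\le1$. Let $e_t=\bar z_t-z_t$. If
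$\ip{g_t}{e_t}<0$, let $\tilde g_t=g_t-\ip{g_t}{e_t}e_t/\|e_t\|^2$. Otherwise,
let $\tilde g_t=g_t$.
\item Set $\pi_{t+1}=\pi_te^{-\ell_t}$, where
$\ell_t(\xi)=\left(1+\ip{\tilde g_t}{\xi-\bar z_t}/R\right)^+$.
\end{itemize}
\hrulefill\\

Let $h(t)=\min\{t,t^2\}$. The performance of Algorithm 1 is governed by
\begin{equation}\label{defM}
M=\max_{y\in K}\ \sum_{i=1}^n\left[\ln\frac{b_i}\sigma+
h\left(\frac{|y_i-a_i|}{b_i}\right)\right].
\end{equation}

\begin{proposition}\label{prop:center}
Let $K$ be compact and convex. For any vectors $g_1,\ldots,g_T$ received by
Algorithm 1 and any $y\in K$,
\begin{equation}\label{hinge}
T\le8M+8\sum_{t=1}^T\left(1-\frac{\ip{g_t}{z_t-y}}R\right)^+.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:scales}
Let $K$ be a bounded generalized polymatroid. For every $\sigma>0$ and $a\in K$,
there are $b_1,\ldots,b_n\ge\sigma$ with $M\lesssim H(\sigma)$.
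\end{proposition}

These two statements give the upper bound in (\ref{mainG}). Take
$\sigma=\epsilon/(6G)$, and let $Gg_t$ be the subgradient returned at $z_t$. Let
$y^*$ minimize $F$ on $K$. If $F(z_t)>F(y^*)+\epsilon$, then
$\ip{g_t}{z_t-y^*}>R$, so the $t$th term of the sum in (\ref{hinge}) vanishes at
$y=y^*$. Hence the best of the first $\lfloor8M\rfloor+1$ centers has error at
most $\epsilon$.\\

{\noindent\bf Proof of Proposition \ref{prop:center}:} Let $Z_t=\int\pi_t$, so
that $Z_1=1$. Each $\pi_t$ is log-concave. Under a log-concave density, every
closed halfspace that contains the mean has probability at least $1/e$
\cite{lv}. Since $\ell_t\ge0$ everywhere and $\ell_t\ge1$ on such a halfspace,
\[
Z_{t+1}\le\left(1-e^{-1}(1-e^{-1})\right)Z_t\le e^{-1/4}Z_t.
\]
Let $\eta_1,\ldots,\eta_n$ be independent with density $e^{-|s|}/2$, and let
$\nu$ be the density of $y+\sigma\eta$. Jensen's inequality gives
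\begin{equation}\label{jensen}
\frac T4\le-\ln Z_{T+1}\le\int\nu\ln\frac\nu{\pi_1}+
\sum_{t=1}^T\E\,\ell_t(y+\sigma\eta).
\end{equation}

We bound the two terms on the right. For real $d$,
\[
\E|d+\sigma\eta_i|=|d|+\sigma e^{-|d|/\sigma}\le|d|+b_ie^{-|d|/b_i}.
\]
With $s_i=|y_i-a_i|/b_i$, the integral in (\ref{jensen}) is therefore at most
$\sum_i[\ln(b_i/\sigma)-1+s_i+e^{-s_i}]\le M$. Next, $\ip{\tilde g_t}\eta$ is
symmetric and has variance at most $2$, so
\[
\E\,\ell_t(y+\sigma\eta)\le\ell_t(y)+\frac16\E\ip{\tilde g_t}\eta^+
\le\ell_t(y)+\frac{\sqrt2}{12}\le\ell_t(y)+\frac18.
\]
Thus $T\le8M+8\sum_t\ell_t(y)$.

Finally, $\tilde g_t=g_t+ce_t$ with $c\ge0$, and $\ip{\tilde g_t}{e_t}\ge0$.
Also $\ip{e_t}{z_t-y}\ge0$, because $z_t$ is the projection of $\bar z_t$. Hence
\[
\ip{\tilde g_t}{\bar z_t-y}=\ip{\tilde g_t}{e_t}+\ip{g_t}{z_t-y}+
c\ip{e_t}{z_t-y}\ge\ip{g_t}{z_t-y},
\]
and (\ref{hinge}) follows. $\hfill\Box$\\

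Proposition \ref{prop:scales} is where the structure of the constraints is used,
and we need two lemmas for it. Let $\kappa=\mu-\lambda$. This function is
submodular and nonnegative, and by (G1), $\kappa(A)=\max\{d(A):d\in K-K\}$.

\begin{lemma}\label{lemma:fit}
Let $s\in\R^S$ be nonnegative. Then $K_S$ contains a translate of $\prod_{i\in
S}[0,s_i]$ if and only if $s(A)\le\kappa(A)$ for all $A\subseteq S$.
\end{lemma}

{\noindent\bf Proof:} By (G2), the translate by $x$ lies in $K_S$ if and only if
$\lambda(A)\le x(A)\le\mu(A)-s(A)$ for all $A\subseteq S$. Frank's sandwich
theorem \cite{frank} states that a supermodular function and a submodular
function above it, both zero on the empty set, are separated by some function
$x(\cdot)$. So $x$ exists if and only if $\lambda(A)\le\mu(A)-s(A)$ for all
$A\subseteq S$. $\hfill\Box$\\

Call $S$ \emph{$r$-free} if $\kappa(A)\ge r|A|$ for all $A\subseteq S$. By Lemma
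\ref{lemma:fit}, the largest size of an $r$-free set is
\[
k(r)=|\{m:w_m\ge r\}|.
\]
If $S$ is $r$-free, then opposite corners of the cube give a vector $d\in K-K$
that equals $r$ on $S$. Conversely, $\{i:d_i\ge r\}$ is $r$-free for every $d\in
K-K$. In particular, the $m$th largest entry of $d$ is at most $w_m$.

\begin{lemma}\label{lemma:greedy}
Fix $\sigma>0$ and let $r_j=2^j\sigma$ for $j\in\mathbb Z$. There are disjoint
$r_j$-free sets $S_j,S_j'$, with $S_{j+1}\subseteq S_j$ and $S'_{j+1}\subseteq
S'_j$, such that $U_j=S_j\cup S_j'$ and $m_j=|U_j|$ satisfy
\begin{eqnarray}
\sum_{i\notin U_j}(d_i-2r_j)^+&\le&r_jm_j\qquad\mbox{for all }d\in K-K
\mbox{ and all }j,\label{excess}\\
\sum_{j\ge0}m_j+\sum_{j<0}4^jm_j&\asymp&H(\sigma).\label{dyadic}
\end{eqnarray}
\end{lemma}

{\noindent\bf Proof:} Both sets are empty when $r_j>w_1$. For smaller $j$, start
from $S_{j+1}$ and $S'_{j+1}$, which are $r_j$-free. Add unused indices to
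either set for as long as it stays $r_j$-free.

Fix $j$ and let $\psi(A)=\kappa(A)-r_j|A|$. This function is submodular, and it
is nonnegative on subsets of $S_j$. Let $J$ be disjoint from $U_j$. Since $i\in
J$ cannot be added to $S_j$, there is a set $B_i$ with $i\in B_i\subseteq
S_j\cup\{i\}$ and $\psi(B_i)<0$. If $B$ is a union of some of the other sets
$B_{i'}$, then $B\cap B_i\subseteq S_j$, and so
\[
\psi(B\cup B_i)\le\psi(B)+\psi(B_i)-\psi(B\cap B_i)\le\psi(B).
\]
By induction, $B=\bigcup_{i\in J}B_i$ has $\psi(B)\le0$. Thus $J\subseteq
B\subseteq J\cup S_j$ and $\kappa(B)\le r_j(|J|+|S_j|)$. The same argument with
$S_j'$ gives a set $B'$. Since $S_j$ and $S_j'$ are disjoint, $B\cap B'=J$.
Hence
\[
\kappa(J)\le\kappa(B)+\kappa(B')\le r_j(2|J|+m_j).
\]
Taking $J=\{i\notin U_j:d_i>2r_j\}$ gives (\ref{excess}).

Clearly $m_j\le2k(r_j)$. Now apply (\ref{excess}) to a vector that equals $4r_j$
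on $k(4r_j)$ indices. At most $m_j/2$ of these indices lie outside $U_j$, so
$k(r_{j+2})\le3m_j/2$. For $t\ge0$ we have
\begin{equation}\label{layer}
\ln(1+t^2/\sigma^2)\asymp\sum_{j:\,r_j\le t}\min\{1,4^j\}.
\end{equation}
Therefore $H(\sigma)\asymp\sum_j\min\{1,4^j\}k(r_j)$, and the two bounds between
$m_j$ and $k$ give (\ref{dyadic}). $\hfill\Box$\\

{\noindent\bf Proof of Proposition \ref{prop:scales}:} Let $b_i=r_j$, where $j$
is the least nonnegative integer with $i\notin U_j$. The sets $U_j$ are nested,
so $\sum_i\log_2(b_i/\sigma)=\sum_{j\ge0}m_j$.

Let $y\in K$ and $d=y-a$. We use $h(t)\le(t-2)^++2\min\{1,t^2\}$. The indices
with $b_i=r_j$ lie outside $U_j$. Applying (\ref{excess}) to $d$ and to $-d$,
and summing over $j\ge0$, we get
\[
\sum_i\left(\frac{|d_i|}{b_i}-2\right)^+\le2\sum_{j\ge0}m_j.
\]
Since $b_i\ge\sigma$ and the $m$th largest entries of $d$ and $-d$ are at most
$w_m$,
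\[
\sum_i\min\left\{1,\frac{d_i^2}{b_i^2}\right\}\le
2\sum_m\min\left\{1,\frac{w_m^2}{\sigma^2}\right\}\lesssim H(\sigma).
\]
Together with (\ref{dyadic}), these bounds give $M\lesssim H(\sigma)$.
$\hfill\Box$\\

We close the section with two comments. First, a coordinate with $b_i=\sigma$
contributes nothing to the sum in (\ref{defM}) when $y_i=a_i$. Moving it by
$t\sigma$ costs $t^2$ for small $t$, but only $t$ for large $t$. Meanwhile, the
noise $\sigma\eta$ changes each cut by $O(\sigma)$ on average, whatever the
dimension. This is why no factor $\log n$ appears. Second, the proof uses only
that halfspaces containing $\bar z_t$ have probability bounded below by a
constant. With other constants, one could therefore use an approximate mean
obtained by log-concave sampling \cite{lv}.

\section{Gradient Projection Method}
\label{section:gradient}

We now turn to $L$-smooth objectives. Each iteration moves a fraction $\tau$ of
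the way from the best known point to the current center, and takes a gradient
projection step from there. If the objective decreases enough, $\tau$ is
doubled. Otherwise, the step is passed to Algorithm 1 as a cut and $\tau$ is
halved.

\noindent\hrulefill\\
{\noindent\bf Algorithm 2}\\

{\noindent\bf Step 0: Initialization.} Start Algorithm 1 and let $z$ be its
first center. Set $y=z$ and $\tau=1$.\\

{\noindent\bf Step 1: Main Loop.} Repeat the following $T$ times. Compute
\[
x=(1-\tau)y+\tau z,\qquad\hat x=\Pi\left(x-\nabla F(x)/L\right),\qquad
g=L(x-\hat x).
\]
\begin{itemize}
\item Case 1 (descent step): If $\tau<1$ and $F(\hat x)\le F(y)-LR^2\tau^2$, set
$\tau\leftarrow2\tau$.
\item Case 2 (cut step): Otherwise, send $g/\max\{\|g\|,LR\tau\}$ to Algorithm
1, let $z$ be its next center, and set $\tau\leftarrow\tau/2$.
\end{itemize}
In both cases, set $y\leftarrow\hat x$ if $F(\hat x)<F(y)$.\\

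{\noindent\bf Step 2: Output.} Return $y$.

\noindent\hrulefill\\

The algorithm makes at most $2T+1$ oracle calls, all at points of $K$.

\begin{proposition}\label{prop:gradient}
Let $K$ be compact and convex, and let $F$ be convex and $L$-smooth. If $T>16M$,
then the error of Algorithm 2 is at most $1152LR^2/(T-16M)$.
\end{proposition}

By Propositions \ref{prop:scales} and \ref{prop:gradient},
$N_L(\epsilon)\lesssim1+H(\sigma)+L\sigma^2/\epsilon$ for every $\sigma>0$. This
is the upper bound in (\ref{mainL}). The difficulty in the proof is that the
algorithm does not know its current error, so some of its cuts may penalize the
optimal solution. We show that these cuts are few and that each does bounded
damage.\\

{\noindent\bf Proof of Proposition \ref{prop:gradient}:} Let $y^*$ minimize $F$
on $K$, and let $\delta$ be the error of the output. We may assume $\delta>0$.
The gradient projection step satisfies \cite[Theorem 2.2.7]{nesterov}
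\begin{equation}\label{mapping}
F(u)\ge F(\hat x)+\ip g{u-x}+\frac{\|g\|^2}{2L}\qquad\mbox{for all }u\in K.
\end{equation}
Adding this inequality at $u=y$ and at $u=y^*$, with weights $1-\tau$ and
$\tau$, gives
\begin{equation}\label{coupling}
\tau\ip g{z-y^*}\ge F(\hat x)-F(y)+\tau\left(F(y)-F(y^*)\right)+
\frac{\|g\|^2}{2L}.
\end{equation}

Consider a cut step, with $y$, $z$ and $\tau$ as they are at its start. Put
\[
\theta=LR^2\tau^2,\qquad\Gamma=\max\{\|g\|,LR\tau\},\qquad
\Delta=\min\{F(y),F(\hat x)\}-F(y^*).
\]
If $\tau<1$, then $F(\hat x)-F(y)>-\theta$. If $\tau=1$, then $F(y)$ cancels in
(\ref{coupling}). In both cases, the right side of (\ref{coupling}) is at least
$\tau\Delta-\theta+\|g\|^2/(2L)$. Moreover,
\[
\frac{\|g\|^2}{2L}\ge\frac{\Gamma^2}{2L}-\frac\theta2\ge R\tau\Gamma-\theta.
\]
Thus $\tau\ip g{z-y^*}\ge R\tau\Gamma+\tau\Delta-2\theta$. Since
$R\tau\Gamma\ge\theta$, we obtain
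\[
\left(1-\frac{\ip{g/\Gamma}{z-y^*}}R\right)^+\le
\frac{(2\theta-\tau\Delta)^+}{\theta}=\left(2-\frac\Delta{LR^2\tau}\right)^+.
\]
Call the cut step \emph{bad} if $\Delta<2LR^2\tau$. A bad step contributes at
most $2$ to the sum in (\ref{hinge}) at $y^*$. The other cut steps contribute
nothing.

Next we count the bad steps that have a given value of $\tau$. After the first
of them, the error is less than $2LR^2\tau$. Between any two of them, there is a
descent step that raises the parameter from $\tau/2$ to $\tau$, and this step
reduces the error by at least $LR^2\tau^2/4$. The error never increases. So
there are at most $1+8/\tau\le9/\tau$ such bad steps. In any bad step, $1/\tau$
is a power of two smaller than $2LR^2/\delta$. Summing over these values, the
total number of bad steps is at most $36LR^2/\delta$.

Since $\tau$ starts at $1$ and never exceeds $1$, at least $T/2$ steps are cut
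steps. Proposition \ref{prop:center} gives $T/2\le8M+576LR^2/\delta$, which is
the claim. $\hfill\Box$\\

The proof uses the objective only through (\ref{mapping}). This inequality
remains true when a known finite convex function is added to $F$ and the step
that produces $\hat x$ is replaced by a proximal step \cite[Lemma 2.3]{bt}. So
the same number of calls suffices when, for example, the separable inventory
costs of \cite{wang} are added to a smooth coupling cost. The proximal step is
then a separable problem with ascending constraints.

\section{Lower Bounds}
\label{section:lower}

We first find a large box in an orthogonal projection of $K$, and then construct
hard functions on that box. For fixed $\sigma$, write
$\phi(t)=\ln(1+t^2/\sigma^2)$. The following lemma is proved in Appendix
\ref{appendix:box}.

\begin{lemma}\label{lemma:box}
Let $K$ be a bounded generalized polymatroid and let $\sigma>0$. There are
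$m\ge0$, an $m\times n$ matrix $Q$ with orthonormal rows, and
$s_1,\ldots,s_m\ge\sigma$, such that $QK$ contains a translate of
$\prod_i[-s_i/2,s_i/2]$ and $H(\sigma)\lesssim1+\sum_i\phi(s_i)$.
\end{lemma}

\begin{proposition}\label{prop:lower}
Let $K$ be compact and convex, let $Q$ have $m\ge1$ orthonormal rows, and
suppose that $QK$ contains a translate of $\prod_i[-s_i/2,s_i/2]$. Let
$n_1,\ldots,n_m$ be positive integers, and let $\rho_1,\ldots,\rho_m,L,\epsilon$
be positive numbers with
\begin{equation}\label{conditions}
9^{n_i+1}\rho_i\le4s_i\qquad\mbox{and}\qquad L\rho_i^2\ge16m\epsilon
\qquad\mbox{for all }i.
\end{equation}
Then every randomized method with $T<\frac1{64}\sum_in_i$ calls has expected
error greater than $\epsilon$ on some convex function that is $L$-smooth and has
Lipschitz constant at most $\max_i3^{n_i+1}\epsilon/\rho_i$.
\end{proposition}

We first deduce the lower bounds in Theorem \ref{theorem:main}. Take the box of
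Lemma \ref{lemma:box} and let $n_i=1+\lfloor\log_{27}(s_i/\sigma)\rfloor$. Then
$H(\sigma)\lesssim1+\sum_in_i$. Whenever there are no rows, the bounds below are
trivial.

For (\ref{mainG}), let $\sigma=27^2\epsilon/G$ and $\rho_i=3^{n_i+1}\epsilon/G$.
Then $9^{n_i+1}\rho_i=27^{n_i-1}\sigma\le s_i$. The second condition in
(\ref{conditions}) holds if we choose $L$ large. Hence
$N_G(\epsilon)\ge\frac1{64}\sum_in_i$, and so
$H(\epsilon/G)\lesssim1+N_G(\epsilon)$.

For (\ref{mainL}), take any $\sigma$ and let $\rho_i=\sigma/27$. Then
$9^{n_i+1}\rho_i=3\cdot9^{n_i-1}\sigma\le3s_i$. Let
$m'=\lfloor L\sigma^2/(16\cdot27^2\epsilon)\rfloor$. If $m\le m'$, Proposition
\ref{prop:lower} gives $N_L(\epsilon)\ge\frac1{64}\sum_in_i$. Otherwise we keep
only $m'$ rows of $Q$ and get $N_L(\epsilon)\ge m'/64$. In either case,
\[
\min\{H(\sigma),L\sigma^2/\epsilon\}\lesssim1+N_L(\epsilon).
\]
If $K$ is a single point, there is nothing to prove. Otherwise $H$ decreases
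continuously from $\infty$ to $0$, so the two terms are equal for some $\sigma$.
This gives (\ref{mainL}).

It remains to prove Proposition \ref{prop:lower}. We describe the hard functions
and prove one lemma about them.\\

{\bf The hard functions.} Let $u_{ij}$, for $1\le i\le m$ and $1\le j\le n_i$,
be independent and uniform on $[-1,1]$. Put $\epsilon_j=27^j\epsilon$. For $1\le
j\le n_i+1$ and $x\in\R^m$, define
\[
c_{ij}=\rho_i\sum_{l=j}^{n_i}9^lu_{il},\qquad
f_{ij}(x)=\epsilon_j\left(\frac{|x_i-c_{ij}|}{9^j\rho_i}-\frac18\right).
\]
The piece $f_{ij}$ has Lipschitz constant $3^j\epsilon/\rho_i$. The pieces with
$j=n_i+1$ have $c_{ij}=0$ and are not random. Let $J=\max_in_i$. For $1\le j\le
J+1$, let $f^j$ be the maximum of all non-random pieces and all pieces $f_{il}$
with $l\ge j$. Define
\begin{equation}\label{moreau}
F^j(x)=\min_{p\in\R^m}\left\{f^j(p)+\frac L2\|p-x\|^2\right\},
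\end{equation}
and let $p^j(x)$ be the minimizer. The Moreau envelope $F^j$ is convex and
$L$-smooth, with gradient $L(x-p^j(x))$. Its Lipschitz constant is at most that
of $f^j$. We will use two properties of (\ref{moreau}). Its minimizer and value
do not change if we delete pieces that are strictly below the maximum at the
minimizer. They also do not change if we add pieces that do not exceed the
maximum there.

The objective is $F(y)=F^1(Qy-o)$, where $o$ is the center of the box in $QK$. A
call to $F$ can be answered by one call to $F^1$, so we regard the method as
working with $F^1$. For $l<j$ we have
\begin{equation}\label{drift}
|c_{il}-c_{ij}|\le9^j\rho_i/8.
\end{equation}
Hence every piece is nonpositive at the point $(c_{11},\ldots,c_{m1})$. By
(\ref{conditions}), this point lies in $\prod_i[-s_i/2,s_i/2]$. Thus
$\min_KF\le0$.

Let $l<j\le n_i+1$ and $D=|x_i-c_{ij}|/(9^j\rho_i)$. By (\ref{drift}),
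$f_{il}(x)\le\epsilon_j(D+1/8)/3$. This is at most $f_{ij}(x)$ if $D\ge1/4$, and
at most $\epsilon_j/8$ if $D\le1/4$. Applying this to each coordinate, with
$\min\{j,n_i+1\}$ in place of $j$, we get
\begin{equation}\label{hide}
f^j\le f^l\le\max\{f^j,\epsilon_j/8\}\qquad\mbox{for }l\le j.
\end{equation}
We say that $x$ \emph{passes level $j$} if $f^j(p^j(x))<\epsilon_j/8$. Suppose
that $x$ does not pass level $j$. By (\ref{hide}), the functions
$F^1,\ldots,F^j$ then give the same answer at $x$, and $x$ passes no level $l\le
j$.

\begin{lemma}\label{lemma:level}
Fix $j\le J$ and all $u_{il}$ with $l>j$. Let $I=\{i:n_i\ge j\}$ and
$t_j=\max\{1,\lfloor|I|/8\rfloor\}$. For any deterministic method that calls
$F^j$, the probability that one of its first $t_j$ queries passes level $j$ is
at most $1/2$.
\end{lemma}

{\noindent\bf Proof:} Write $u_i=u_{ij}$ and $f_i=f_{ij}$ for $i\in I$. We
consider two cases.

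{\bf Case 1: $|I|<8$.} There is only one query $x$, and it does not depend on
$u$. Let $p=p^j(x)$, and let $p^0$ be the minimizer for $u=0$. Replacing $u$ by
$0$ changes $f^j$ by at most $\epsilon_j$ at every point. Adding the strong
convexity inequalities of the two problems (\ref{moreau}) gives
$L\|p-p^0\|^2\le2\epsilon_j$. Fix $i\in I$. By (\ref{conditions}),
$|p_i-p_i^0|\le9^j\rho_i/4$. If $x$ passes level $j$, then
$|p_i-c_{ij}|<9^j\rho_i/4$, and so $|p_i^0-c_{ij}|<9^j\rho_i/2$. This confines
$u_i$ to a fixed interval of length $1$, which has probability at most $1/2$.

{\bf Case 2: $|I|\ge8$.} We give the method additional information. Each $i\in
I$ is either \emph{revealed}, meaning that $u_i$ is known, or \emph{hidden},
meaning that $u_i$ is only known to lie in an interval $E_i$. Initially all
indices are hidden and $E_i=[-1,1]$. After a query $x$, let $p=p^j(x)$ and
$v=f^j(p)$, and let $A$ be the set of hidden indices with $f_i(p)=v$. We reveal
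the indices in $A$. For each other hidden index, we intersect $E_i$ with the
interval of values of $u_i$ for which $f_i(p)<v$. If the length $|E_i|$ is now
less than $1$, we reveal that index too.

Given the history, the set $A$ and the values $(u_i)_{i\in A}$ determine
$(p,v)$, because the other hidden pieces can be deleted. They therefore
determine the answer of the oracle. The same outcome occurs exactly when each
other hidden variable satisfies its own condition $f_i(p)<v$. By induction, the
hidden variables are conditionally independent and uniform on their intervals,
and $1\le|E_i|\le2$. We now analyze one query, conditionally on the history.

First we show that $\E|A|\le4/3$. Let $\Lambda$ be the largest Lipschitz
constant of the pieces $f_i$, $i\in I$. By (\ref{conditions}),
$8\Lambda^2/L\le\epsilon_j/(6m)$. Fix a hidden index $i$ and all the other
variables. Suppose that for some value of $u_i$ we have $i\in A$ and $p_i\ge
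c_{ij}$. Decrease $u_i$ by any amount greater than $1/(6m)$. This raises
$f_i(p)$ to $v+\delta$, where $\delta>8\Lambda^2/L$. Consider the ball of radius
$\delta/(2\Lambda)$ around $p$. On this ball the new piece is at least
$v+\delta/2$, while all the old pieces $f_{i'}$, $i'\in I$, are at most
$v+\delta/2$. Both inequalities are strict in the interior. So the new objective
in (\ref{moreau}) is at least the old one on the ball. By strong convexity, its
value on the boundary is at least
\[
F^j(x)+\frac{L\delta^2}{8\Lambda^2}>F^j(x)+\delta,
\]
and the right side is its value at $p$. The new minimizer therefore lies in the
interior of the ball, and the new set $A$ is $\{i\}$.

It follows that the values of $u_i$ for which $i\in A$, $|A|\ge2$ and $p_i\ge
c_{ij}$ form a set of diameter at most $1/(6m)$. The case $p_i\le c_{ij}$ is
symmetric. Since $|E_i|\ge1$, we get $\Prob(i\in A,\ |A|\ge2)\le1/(3m)$. Summing
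over $i$ gives $\E|A|\le4/3$.

Next we bound the progress of the method. Give each revealed index the score $1$
and each hidden index the score $2-|E_i|$. Let $W$ be the total score, which
starts at $0$ and never decreases. For a hidden index $i$, let $q_i$ be the
probability that $i\in A$, given the other variables. Let $(p',v')$ be the pair
obtained when the piece $f_i$ is deleted. It does not depend on $u_i$. We have
$i\notin A$ if and only if $f_i(p')<v'$, and in that case $(p,v)=(p',v')$. Thus,
when $i\notin A$, the length removed from $E_i$ is exactly $q_i|E_i|\le2q_i$.
When $i\in A$, the score of $i$ increases by at most $1$. The expected increase
of $W$ is therefore at most
\[
\sum_{i\ \mathrm{hidden}}\left(\Prob(i\in A)+2\E q_i\right)=3\E|A|\le4.
\]

Finally, if the query passes level $j$, then $v<\epsilon_j/8$ and each updated
interval has length at most $1/2$. All indices are then revealed, and $W=|I|$.
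By Markov's inequality, this happens within $t_j$ queries with probability at
most $4t_j/|I|\le1/2$. $\hfill\Box$\\

{\noindent\bf Proof of Proposition \ref{prop:lower}:} Fix the random choices of
the method. Regard its output as query $T+1$, and let it repeat this query
forever. For $j\le J$, let $T_j$ be the index of the first query that passes
level $j$, or $\infty$ if there is none. Set $T_{J+1}=1$. By the observation
after (\ref{hide}), $T_{J+1}\le T_J\le\cdots\le T_1$, and all answers before
query $T_j$ are those of $F^j$. Hence $T_{j+1}$, and the run up to the choice of
query $T_{j+1}$, depend only on the $u_{il}$ with $l>j$.

Condition on these variables, and apply Lemma \ref{lemma:level} to the run that
starts with query $T_{j+1}$. The event $T_j\ge T_{j+1}+t_j$, which we take to be
true if $T_{j+1}=\infty$, has probability at least $1/2$. Let $X$ be the sum of
$t_j$ over the levels at which this event occurs, and let $\bar X=\sum_jt_j$.
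Then $0\le X\le\bar X$ and $\E X\ge\bar X/2$, so $\Prob(X\ge\bar X/4)\ge1/3$.
Also $T_1\ge1+X$ and $\bar X\ge\frac1{16}\sum_in_i>4T$.

So with probability at least $1/3$, the output does not pass level $1$. Its
objective value is then at least $\epsilon_1/8=27\epsilon/8$, whereas
$\min_KF\le0$. The expected error is thus at least $9\epsilon/8$. Averaging over
the random choices of the method, we find one realization of $F$ on which the
expected error exceeds $\epsilon$. $\hfill\Box$\\

Propositions \ref{prop:center}, \ref{prop:gradient} and \ref{prop:lower} do not
use submodularity, and they also give sharp bounds for the unit $\ell_p$ ball
with $1\le p\le2$. Taking $a=0$ and $b_i=\sigma$ gives $M\le\sigma^{-p}$,
because $h(t)\le t^p$. The ball also contains a cube of side $\sigma$ in
$\min\{n,\lfloor\sigma^{-p}\rfloor\}$ coordinates. For this set, therefore,
\[
1+N_G(\epsilon)\asymp(G/\epsilon)^p\qquad\mbox{and}\qquad
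1+N_L(\epsilon)\asymp(L/\epsilon)^{p/(p+2)},
\]
whenever the right side lies between $1$ and $n$. So in these Euclidean cases of
the question in \cite{guzman}, no logarithmic factor is needed. The case $p=2$
also shows that Theorem \ref{theorem:main} does not extend to all convex sets.
There $w_m=2/\sqrt m$, so $H(\sigma)$ is unbounded as $n$ grows, while the
complexity stays bounded.

\section{Conclusions}
\label{section:conclusion}

We have determined, up to absolute constants, the first-order oracle complexity
of convex minimization under linear ascending constraints, for objectives that
are Lipschitz or smooth in the Euclidean norm. It depends on the data only
through the sides $w_m$ of the largest coordinate cubes, and randomization
improves it by at most a constant factor. The same holds for all bounded
generalized polymatroids. Our methods compute means of log-concave densities,
which is much more expensive than projecting onto $K$, and our constants are
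large. We leave open whether the same number of calls can be achieved with
iterations as cheap as those of ordinary gradient projection.

\appendix

\section{Proof of Lemma \ref{lemma:box}}
\label{appendix:box}

Let $\Phi=\max_{d\in K-K}\sum_i\phi(d_i)$. We first prove that
$H(\sigma)\lesssim\Phi$, by bounding the two sums in (\ref{dyadic}). Put
$k_0=k(\sigma)$. Some $d\in K-K$ equals $\sigma$ on $k_0$ indices, so
\begin{equation}\label{m0}
m_0\le2k_0\lesssim\Phi.
\end{equation}

\begin{enumerate}
\item {\bf The sum over $j\ge0$.} This sum is zero if $k_0=0$, so let $k_0\ge1$.
For each $l\ge0$ with $4^l\le k_0$, choose $d^l\in K-K$ that equals $w_{4^l}$ on
a set $A_l$ of $4^l$ indices. At least two thirds of the indices of $A_l$ lie in
no earlier set. Let $\theta_l=4^l/(2k_0)$ and $d=\sum_l\pm\theta_ld^l$, with
independent uniform signs. Since $\sum_l\theta_l\le1$ and $K-K$ is convex and
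symmetric, $d\in K-K$. For $i\in A_l$, we have $|d_i|\ge\theta_lw_{4^l}$ with
probability at least $1/2$. Therefore
\[
\Phi\ge\frac13\sum_l4^l\phi(\theta_lw_{4^l})\ge
\frac13\sum_l4^l\phi(w_{4^l})-\frac23\sum_l4^l\ln\frac{2k_0}{4^l}.
\]
The last sum is $O(k_0)$. Using $m_j\le2k(r_j)$, (\ref{layer}), the monotonicity
of $w_m$ and (\ref{m0}), we get
\[
\sum_{j\ge0}m_j\lesssim\sum_{m\le k_0}\phi(w_m)\le3\sum_l4^l\phi(w_{4^l})
\lesssim\Phi.
\]

\item {\bf The sum over $j<0$.} For $i\in(\bigcup_jU_j)\setminus U_0$, let
$\tau_i<\sigma$ be the largest $r_j$ with $i\in U_j$. Then
\begin{equation}\label{tail}
\sum_{j<0}4^jm_j\le\frac{m_0}3+\frac43\sum_i\frac{\tau_i^2}{\sigma^2}.
\end{equation}
Let $V=(\bigcup_jS_j)\setminus U_0$, and label its elements $1,2,\ldots$ so that
$\tau_1\ge\tau_2\ge\cdots$. The set $\{1,\ldots,l\}$ is $\tau_l$-free. By (G1),
there is a single $d\in K-K$ with
\[
d_1+\cdots+d_l=\kappa(\{1,\ldots,l\})\ge l\tau_l\qquad\mbox{for all }l\le|V|.
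\]
Let $x_i=\min\{d_i^+,2\sigma\}$ for $i\in V$. By (\ref{excess}) with $j=0$, we
have $x_1+\cdots+x_l\ge l\tau_l-\sigma m_0$. Since also $\tau_l<\sigma$,
\[
\tau_l\le\frac{x_1+\cdots+x_l}l+\sigma\min\left\{1,\frac{m_0}l\right\}.
\]
Hardy's inequality states that $\sum_l((x_1+\cdots+x_l)/l)^2\le4\sum_ix_i^2$.
Also $\sum_l\min\{1,m_0/l\}^2\le2m_0$ and $x_i^2/\sigma^2\lesssim\phi(d_i)$.
Hence
\[
\sum_{i\in V}\frac{\tau_i^2}{\sigma^2}\le8\sum_{i\in V}\frac{x_i^2}{\sigma^2}
+4m_0\lesssim\Phi.
\]
The same holds with $S_j'$ in place of $S_j$. By (\ref{tail}),
$\sum_{j<0}4^jm_j\lesssim\Phi$.
\end{enumerate}

Now take $d\in K-K$ that attains $\Phi$. Replacing $d$ by $-d$ if necessary, we
may assume that $S=\{i:d_i>0\}$ satisfies $\sum_{i\in S}\phi(d_i)\ge\Phi/2$. By
Lemma \ref{lemma:fit}, $K_S$ contains a translate of $\prod_{i\in S}[0,d_i]$.

Let each $i\in S$ with $d_i\ge\sigma$ form a group by itself. Collect the other
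indices of $S$ greedily into groups with $\sigma^2\le\sum d_i^2<2\sigma^2$, and
discard a remainder with $\sum d_i^2<\sigma^2$. For a group $B$, let $d_B$ equal
$d$ on $B$ and $0$ elsewhere. Give $Q$ the row $d_B/\|d_B\|$, with side
$s_B=\|d_B\|\ge\sigma$. The groups are disjoint, so the rows are orthonormal and
$QK$ contains a box with these sides. For every group, $\sum_{i\in
B}\phi(d_i)\le3\phi(s_B)$, because $\phi(t)\le t^2/\sigma^2$ and $3\ln2>2$. The
remainder contributes at most $1$. Hence
$H(\sigma)\lesssim\Phi\le2+6\sum_B\phi(s_B)$. $\hfill\Box$

\end{document}
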